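\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newcommand{\R}{\mathbb{R}}

\title{A sharp threshold for the acceleration of a conjugate gradient method with sufficient descent directions and no restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fathi Hafshejani, Gaur, Hossain and Benkoczi proposed the conjugate gradient parameter $\beta_k=\omega\|g_k\|/\|d_{k-1}\|$, $0<\omega<1$, to obtain global convergence without a Wolfe line search. We show that this parameter can also accelerate, and that the threshold is $\omega=1/2$. We put a floor under its denominator and use a Goldstein-type line search that asks for a decrease proportional to the step length. For every $\omega\in(1/2,1)$, the method finds an $\epsilon$-stationary point of a non-convex function with Lipschitz gradient and Hessian in $O(\epsilon^{-7/4})$ evaluations. This is optimal among all deterministic first-order methods. The method is monotone, never restarts, takes a sufficient descent direction at every step, and needs no constant of the problem. For every $\omega\le 1/2$, the same method needs $\Omega(\epsilon^{-2})$ iterations on a convex function of two variables, whichever admissible steps it takes.
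\end{abstract}

\section{Introduction}
We study the cost of finding an $\epsilon$-stationary point, that is, a point with $\|g(x)\|\le\epsilon$, for the problem
\begin{equation}\label{general}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is smooth and possibly non-convex, and $g=\nabla f$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A Conjugate Gradient (CG) method has the form
\begin{equation}\label{iter}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).
\end{equation}
The classical choices of $\beta_k$ are surveyed in \cite{HZ}. Fathi Hafshejani et al.\ \cite{FGHB} proposed
\begin{equation}\label{src}
\beta_k=\omega\frac{\|g_k\|}{\|d_{k-1}\|},\qquad \omega\in(0,1).
\end{equation}
The limiting case $\omega=1$ is the average direction strategy of Sherali and Ulular \cite{SU} for subgradient methods. For any step sizes, \eqref{src} gives
\begin{equation}\label{sdc}
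g_k^Td_k\le-(1-\omega)\|g_k\|^2,\qquad \|d_k\|\le(1+\omega)\|g_k\|.
\end{equation}
In \cite{FGHB} these directions are combined with Barzilai-Borwein (BB) trial steps \cite{BB} and with a non-monotone Armijo condition in the tradition of \cite{GLL}. Their condition is loose when $\|g_k\|$ is large and strict when it is small. They prove global convergence and report good numerical performance.

The usual analysis sees the directions only through \eqref{sdc}. It gives $O(\epsilon^{-2})$ iterations \cite{CST}, which is the order of steepest descent and is sharp for that method even when the Hessian is Lipschitz \cite{CGT}. The published non-convex bounds for nonlinear CG methods that we know of, such as \cite{CR,NKA}, are no better in the worst case. Xiong et al.\ \cite{XJC} recently pointed to this gap. For convex functions, Karimi and Vavasis \cite{KV} obtain acceleration by switching to Nesterov's method when CG makes too little progress.

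Other first-order methods are faster. Suppose that the gradient is $L$-Lipschitz, the Hessian is $M$-Lipschitz and $f_0-\inf f\le\Delta$. Carmon et al.\ \cite{CDHS} reached the order
\begin{equation}\label{opt}
\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}
\end{equation}
up to a logarithm, and Li and Lin \cite{LL} removed the logarithm by restarting momentum. The closest work to ours is that of Marumo and Takeda \cite{MT}, whose heavy-ball method has two restart mechanisms, needs no problem constants, and adapts to H\"older continuous Hessians. The exponent $7/4$ has since been obtained with randomized momentum \cite{Hermant}, and with specially designed step size sequences for gradient descent \cite{HJ,LZZ}. Zhou \cite{Zhou} proved that, for small $\epsilon$ and unrestricted dimension, every deterministic first-order method needs at least a constant times \eqref{opt} evaluations.

We ask whether the directions \eqref{src} can attain \eqref{opt} with an ordinary descent line search, and what part $\omega$ plays. There are three obstacles.
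\begin{itemize}
\item Momentum in the standard accelerated methods can be far larger than the gradient, which \eqref{sdc} forbids. We let each step run almost to the far side of the current level set. The gradient then grows along with the momentum, while $f$ still decreases.
\item The parameter \eqref{src} discards the length of $d_{k-1}$, so the usual energy arguments do not apply. We replace them by an inequality between the slopes of $f$ before and after a change of direction. Its exponent is $4\omega^2-1$, which changes sign at $\omega=1/2$.
\item Gradients from distant points must eventually be forgotten. This is usually arranged by restarts. We show that a floor under the denominator of \eqref{src} is enough.
\end{itemize}

The outcome is a complete classification in $\omega$. The resulting method has the optimal complexity \eqref{opt}, with no logarithmic factor, for every $\omega\in(1/2,1)$ (Theorem \ref{upper}). Its complexity is of order $\epsilon^{-2}$ for every $\omega\le1/2$ (Theorem \ref{lower}). In particular, one can insist on the two-term recursion \eqref{iter}, the safeguards \eqref{sdc}, monotone descent and the absence of restarts, all at once, and lose only a constant factor against the best deterministic first-order method.

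\section{An accelerated conjugate gradient algorithm}
We describe the line search condition, the computation of the step size and the CG parameter, and then state the main results. We use the notation
\[
u_k=\frac{d_k}{\|d_k\|},\qquad t_k=\alpha_k\|d_k\|,\qquad a_k=-g_k^Tu_k,\qquad h_k=g_k^Tu_{k-1}.
\]
Thus $t_k$ is the length of step $k$. The method arrives at $x_k$ with upward slope $h_k$ and leaves with downward slope $a_k$.

\subsection{A new line search condition}
Let $\sigma>0$ be a small multiple of $\epsilon$. We accept any $t_k>0$ such that
\begin{equation}\label{ls}
\sigma t_k\ \le\ f_k-f(x_k+t_ku_k)\ \le\ 3\sigma t_k .
\end{equation}
This is a two-sided test of Goldstein's type \cite{Goldstein}, with Armijo constant $\sigma/a_k$. Like the condition in \cite{FGHB}, it demands relatively little decrease when the gradient is large. On a quadratic, the accepted step is slightly less than twice the exact one. Such over-relaxed steps were studied for steepest descent by Raydan and Svaiter \cite{RS}. A loss proportional to the distance travelled is known as dry friction in the study of inertial methods \cite{AA}.

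\subsection{A scheme for choosing $\alpha_k$}\label{s:step}
Our iteration bounds hold for all steps that satisfy \eqref{ls}. The following scheme finds one from function values alone. Put
\[
\chi(t)=\frac{f(x_k+tu_k)-f_k}{t},\qquad \chi(0)=-a_k,\qquad \kappa(t)=\frac{2(\chi(t)+a_k)}{t},
\]
so that \eqref{ls} reads $-3\sigma\le\chi(t_k)\le-\sigma$. Let $t_{-1}>0$ be arbitrary.
\begin{description}
\item[S1] Take any $t'\in(0,t_{k-1}]$, for example the length of a BB step if it lies in this interval. If $\kappa(t')>0$, try $t''=2(a_k-2\sigma)/\kappa(t')$.
\item[S2] If no step has been accepted, try $t=t_{k-1},2t_{k-1},4t_{k-1},\dots$ until $\chi(t)\ge-3\sigma$.
\item[S3] If this $t$ is not acceptable, bisect $[0,t]$ until a midpoint is acceptable. Keep $\chi<-3\sigma$ at the left end and $\chi>-\sigma$ at the right end.
\end{description}

\subsection{Conjugate gradient parameter}
Starting from $S_0=1$ and $z_0=x_0$, we define
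\begin{equation}\label{cgpar}
\beta_k=\omega\frac{\|g_k\|}{\max\{\|d_{k-1}\|,\ \epsilon S_{k-1}/2\}},\qquad
S_k=1+\beta_kS_{k-1},\qquad z_k=z_{k-1}+\frac{x_k-z_{k-1}}{S_k}.
\end{equation}
The vector $-d_k/S_k$ is a convex combination of $g_0,\dots,g_k$, as in Wolfe's conjugate subgradient method \cite{Wolfe}. The point $z_k$ is the same combination of $x_0,\dots,x_k$. We call $k$ a \emph{test iteration} if $\|d_k\|\le\epsilon S_k/2$. At such an iteration we check whether $z_k$ is $\epsilon$-stationary. Averaged outputs are also used in \cite{LL,MT}. Here $z_k$ has no influence on the iterates.

The parameter \eqref{cgpar} equals \eqref{src} except immediately after a failed test. Even then it is at least $\frac23(1-\omega)$ times \eqref{src} (Lemma \ref{basic}), so the direction is never reset. Algorithm \ref{alg1} in Appendix A lists the whole method. The following property of \eqref{src} is the source of the acceleration.

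\begin{lemma}\label{reflect}
Let $0<\omega<1$, let $\beta_k$ be given by \eqref{src}, and put $\lambda_k=\omega\|g_k\|/\|d_k\|$. Then
\[
h_k\le\lambda_k^{\,4\omega^2-1}a_k .
\]
\end{lemma}

Since $u_k=\lambda_ku_{k-1}-g_k/\|d_k\|$, the number $\lambda_k$ measures how much of the old direction survives. For $\omega>1/2$, the lemma says that the old direction can be weakened only if the slope increases.

We make the following assumptions. The set $C$ is open and convex, and contains $\{x: f(x)\le f_0\}$.
\begin{description}
\item[H1] $f$ is twice continuously differentiable and $f_0-\inf f\le\Delta$.
\item[H2] $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in C$.
\item[H3] $B>0$ is such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le\sigma/B$ for all $x,y\in C$ with $\|x-y\|\le B$.
\end{description}
If the Hessian is $M$-Lipschitz on $C$, then (H3) holds with $B=\sqrt{\sigma/M}$. The algorithm does not use $\Delta$, $L$, $M$ or $B$.

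\begin{theorem}\label{upper}
Let $1/2<\omega<1$ and $\sigma=c_\omega\epsilon$, where $c_\omega=\frac1{56}\min\{\sqrt{1-\omega^2},\,4\omega^2-1\}$. Let (H1)--(H3) hold. For any choice of steps satisfying \eqref{ls}, Algorithm \ref{alg1} returns an $\epsilon$-stationary point after
\begin{equation}\label{bound}
K\le\max\left\{\frac{2\sqrt{L\Delta}}{\sigma},\ \frac{2\Delta\sqrt L}{\sigma^{3/2}\sqrt B}\right\}
\end{equation}
steps and at most $2K+2$ gradient evaluations. If the Hessian is $M$-Lipschitz, the second term can be taken to be $2\Delta L^{1/2}M^{1/4}\sigma^{-7/4}$.
\end{theorem}

\begin{theorem}\label{lower}
Let $0\le\omega\le1/2$, and let $L,M,\Delta,\epsilon>0$ satisfy $64\epsilon^2\le L\Delta$ and $128\epsilon^3\le M\Delta^2$. There are a convex function $f:\R^2\to\R$, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian, and a point $x_0$ with $f_0-\inf f\le\Delta$, for which the following holds. Run \eqref{iter} with any parameters $0\le\beta_k\le\omega\|g_k\|/\|d_{k-1}\|$, any $\sigma\in(0,\epsilon/9]$ and any steps satisfying \eqref{ls}. If the convex hull of $x_0,\dots,x_K$ contains an $\epsilon$-stationary point, then
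\[
K\ge\frac{L\Delta}{320\,\epsilon^2}\max\left\{1-2\omega,\ \frac{\sigma^2}{20\,\epsilon^2}\right\}.
\]
\end{theorem}

Theorem \ref{lower} covers \eqref{src}, \eqref{cgpar} and arbitrary restarts $\beta_k=0$. For $\omega<1/2$ it also shows that a smaller $\sigma$ does not help. It is a statement about the line search \eqref{ls}, and does not apply to the step size sequences of \cite{HJ,LZZ}.

Theorem \ref{upper} adapts to the regularity of $f$. If the Hessian is $\nu$-H\"older with constant $M$, take $B=(\sigma/M)^{1/(1+\nu)}$. This gives $O(\epsilon^{-(4+3\nu)/(2+2\nu)})$ steps, the rate of \cite{MT}. If the Hessian is only uniformly continuous, any fixed ratio $B/\sigma$ is admissible for small $\epsilon$, and so $K=o(\epsilon^{-2})$.

The next two lemmas are the main steps toward Theorem \ref{upper}. We call iteration $k$ \emph{complete} if the algorithm does not stop there.

\begin{lemma}\label{basic}
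Let $0<\omega<1$ and $\sigma\le\sqrt{1-\omega^2}\,\epsilon/56$, and let (H1)--(H3) hold. At every complete iteration, \eqref{sdc} holds and S1--S3 finds a step satisfying \eqref{ls}. Moreover, for any such step:
\begin{enumerate}
\item[(a)] $\|d_k\|\le2a_k$ and $56\sigma\le a_k\le Lt_k$;
\item[(b)] $S_k\le Lt_k/(18\sigma)$ and $\frac23(1-\omega)\,\epsilon S_k/2\le\|d_k\|$;
\item[(c)] if $t_k\le B$, then $h_{k+1}\ge a_k-7\sigma$.
\end{enumerate}
\end{lemma}

By (a), each step decreases $f$ by at least $56\sigma^2/L$. Hence $K\le L\Delta/(56\sigma^2)$ for every $\omega$, and the order in Theorem \ref{lower} is exact when $\sigma/\epsilon$ is fixed as in the lemma.

\begin{lemma}\label{growth}
Under the hypotheses of Theorem \ref{upper}, consider $T$ consecutive complete iterations. If none is a test iteration and all have $t_k\le B$, then their total step length is at least $2\sigma T^2/L$.
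\end{lemma}

The last lemma bounds the cost of the line search.

\begin{lemma}\label{cost}
Let the hypotheses of Lemma \ref{basic} hold with $C=\R^n$, and let $K\ge1$ steps be computed by S1--S3. The first step uses $O(\log(L\Delta/\sigma^2)+|\log(Lt_{-1}/\sigma)|)$ function values. All the others together use at most
\[
2K+\frac{6\Delta}{\sigma B}\log_2\frac{L\Delta}{\sigma^2}.
\]
\end{lemma}

For a Lipschitz Hessian the last term is $O(\epsilon^{-3/2}\log(1/\epsilon))$. So for $\omega>1/2$ and small $\epsilon$, the total number of function and gradient evaluations has the optimal order \eqref{opt}.

\section{Results on test problems}
We examine two kinds of problems analytically. The details are in Appendix B.

The first is the valley used in Theorem \ref{lower}. With $s=2\epsilon$ and $Y=\Delta/(4s)$, let
\begin{equation}\label{valley}
f(\xi,y)=\frac L2\xi^2+v(y),\qquad v(0)=0,\quad v'(0)=-s,\quad v''(y)=\frac{s}{Y^2}\max\{0,\,Y-|y-2Y|\},
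\end{equation}
and let $x_0=(4s/L,0)$. The Hessian has Lipschitz constant $128\epsilon^3/\Delta^2$. Theorem \ref{upper} therefore gives $O(\sqrt{L\Delta}/\epsilon)$ steps when $\omega>1/2$, against $\Omega(L\Delta/\epsilon^2)$ steps on the same function when $\omega\le1/2$.

This example gives an informal picture of the threshold. Under \eqref{ls} the iterates bounce between the two walls. Formula \eqref{src} acts like a mirror, with $\lambda_k=1$ and $a_k=h_k$, when the angle between $u_{k-1}$ and $g_k$ has cosine $1/(2\omega)$. For $\omega>1/2$ this is an oblique angle, and a fixed fraction of each step can go along the valley. For $\omega\le1/2$ there is no such oblique angle, and the bounces turn toward the normal of the wall.

The second kind consists of functions that satisfy the Polyak-{\L}ojasiewicz inequality
\begin{equation}\label{pl}
\|g(x)\|^2\ge2\mu\,(f(x)-\inf f)\qquad\text{for all }x\in\R^n.
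\end{equation}
They need not be convex, and their minimizers need not be isolated.

\begin{corollary}\label{linear}
Let $f$ satisfy \eqref{pl} and have an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian on $\R^n$. Fix $\omega\in(1/2,1)$ and $\epsilon\le\|g_0\|/2$. For $j=1,2,\dots$, run Algorithm \ref{alg1} with tolerance $\epsilon_j=2^{-j}\|g_0\|$ and $\sigma=c_\omega\epsilon_j$, starting each run from the previous output. An $\epsilon$-stationary point is found within
\[
O\left(\sqrt{\frac L\mu}\left[\log\frac{\|g_0\|}{\epsilon}+\left(\frac{M\|g_0\|}{\mu^2}\right)^{1/4}\right]\right)
\]
steps, where the implied constant depends only on $\omega$.
\end{corollary}

This is the accelerated linear rate, obtained without knowledge of $\mu$, $L$ or $M$. For a least squares problem such as $\min_H\frac12\|V-WH\|_F^2$ we have $M=0$ and $g(z_k)=-d_k/S_k$. No test can fail there, so each run uses exactly the parameter \eqref{src}.

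\section{Conclusion}
The parameter \eqref{src} was designed to guarantee descent. We have shown that, with the floor in \eqref{cgpar} and the line search \eqref{ls}, it gives an optimal first-order method exactly when $\omega>1/2$. The method is monotone and has no restarts, and its line search usually needs two function values.

The returned point may be the running average $z_k$, and we do not claim the same bound for $\min_k\|g_k\|$. The analysis is in exact arithmetic, and we report no numerical experiments. It does not cover the non-negativity constraints of the factorization problems in \cite{FGHB}. We also do not know whether the floor can be dropped for non-quadratic functions.

\section{Appendix A}

\subsection{Algorithm}
The outer loop updates the direction and the running average. The inner loop is the line search of Section \ref{s:step}.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
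\KwInput{$x_0\in\R^n$, $\epsilon>0$, $\omega\in(0,1)$, $0<\sigma\le\sqrt{1-\omega^2}\,\epsilon/56$}
\KwOutput{an $\epsilon$-stationary point}
\For{$k=0,1,2,\dots$}{
 \lIf{$\|g_k\|\le\epsilon$}{\Return $x_k$}
 \eIf{$k=0$}{$d_0\leftarrow-g_0$, $S_0\leftarrow1$, $z_0\leftarrow x_0$\;}
 {Obtain $\beta_k,S_k,z_k$ from \eqref{cgpar} and set $d_k\leftarrow-g_k+\beta_kd_{k-1}$\;}
 \If{$\|d_k\|\le\epsilon S_k/2$}{\lIf{$\|g(z_k)\|\le\epsilon$}{\Return $z_k$}}
 Find $t_k$ satisfying \eqref{ls} and set $x_{k+1}\leftarrow x_k+t_kd_k/\|d_k\|$\;
}
\caption{\textbf{An accelerated conjugate gradient method without restarts}}
\label{alg1}
\end{algorithm}

\subsection{Convergence}
By \eqref{ls}, the iterates stay in $\{f\le f_0\}$, so their convex hull lies in $C$. Summing \eqref{ls} also gives
\begin{equation}\label{length}
\sum_k t_k\le\Delta/\sigma .
\end{equation}
The trapezoidal estimate in Lemma \ref{basic}(c) and the gradient estimate in Lemma \ref{average} are variants of Lemmas 3 and 2 of \cite{MT}.

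\begin{proof}[Proof of Lemma \ref{reflect}]
Put $\zeta=\omega h_k/\|g_k\|$, so that $|\zeta|\le\omega<1$. From $d_k=-g_k+\omega\|g_k\|u_{k-1}$ we get
\[
\|d_k\|^2=(1+\omega^2-2\zeta)\|g_k\|^2,\qquad -g_k^Td_k=(1-\zeta)\|g_k\|^2 .
\]
Hence
\[
\lambda_k^{-2}=1+\frac{1-2\zeta}{\omega^2},\qquad a_k=\frac{\lambda_k(1-\zeta)\|g_k\|}{\omega}>0 .
\]
There is nothing to prove if $\zeta\le0$, so let $\zeta>0$. Since $\omega^2<1$, Bernoulli's inequality gives $(\lambda_k^{-2})^{\omega^2}\le2(1-\zeta)$. Therefore
\[
\frac{h_k}{\lambda_k^{4\omega^2-1}a_k}=\frac{\zeta}{1-\zeta}\,\lambda_k^{-4\omega^2}\le4\zeta(1-\zeta)\le1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{basic}]
We have $\|d_k+g_k\|\le\omega\|g_k\|$. This gives \eqref{sdc}, as in \cite{FGHB}, and $\|d_k\|\ge(1-\omega)\|g_k\|$. After squaring, it also gives
\[
2a_k\|d_k\|\ge\|d_k\|^2+(1-\omega^2)\|g_k\|^2 .
\]
Thus $\|d_k\|\le2a_k$. By the arithmetic-geometric mean inequality and $\|g_k\|>\epsilon$,
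\begin{equation}\label{angle}
a_k\ge\sqrt{1-\omega^2}\,\|g_k\|\ge56\sigma\|g_k\|/\epsilon\ge56\sigma .
\end{equation}
The function $\chi$ is continuous on $[0,\infty)$, with $\chi(0)<-3\sigma$ and $\chi(t)\ge-\Delta/t$. So S2 ends. In S3 the values of $\chi$ at the two ends differ by more than $2\sigma$, so S3 ends by uniform continuity.

(a) By \eqref{ls} and (H2), $-3\sigma t_k\le f_{k+1}-f_k\le-a_kt_k+Lt_k^2/2$. Hence $Lt_k\ge2(a_k-3\sigma)\ge a_k$.

(b) By \eqref{cgpar}, $S_k\le1+2\omega\|g_k\|/\epsilon\le3\|g_k\|/\epsilon$. Now \eqref{angle} and (a) give $S_k\le3a_k/(56\sigma)\le Lt_k/(18\sigma)$. The second claim follows from $\|d_k\|\ge(1-\omega)\|g_k\|$.

(c) Let $\phi(r)=f(x_k+ru_k)$ and $t=t_k$. Integration by parts and (H3) give
\[
\phi(t)-\phi(0)-\frac t2\big(\phi'(0)+\phi'(t)\big)
=\int_0^{t/2}\Big(\frac t2-r\Big)\big(\phi''(r)-\phi''(t-r)\big)\,dr\le\frac{t^2\sigma}{8B}\le\frac{t\sigma}8 .
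\]
Here $\phi'(0)=-a_k$, $\phi'(t)=h_{k+1}$ and $\phi(t)-\phi(0)\ge-3\sigma t$. It follows that $h_{k+1}-a_k\ge-6\sigma-\sigma/4$.
\end{proof}

For Lemma \ref{growth} we need a fact about sequences.

\begin{lemma}\label{seq}
Let $p>0$ and $P=\max\{1,p\}$. If $b_1,\dots,b_T>0$ satisfy $b_k^p\ge\sum_{j=1}^kb_j^{p-1}$ for every $k$, then $\sum_{k=1}^Tb_k\ge T^2/(3P)$.
\end{lemma}

\begin{proof}
Write $\Sigma_k=\sum_{j\le k}b_j^{p-1}$, $A=\sum_{k\le T}b_k$ and $q=1/p$.

Let $p\ge1$. Then $b_k^{p-1}\ge\Sigma_k^{1-q}$, and concavity of $x^q$ gives
\[
\Sigma_k^q-\Sigma_{k-1}^q\ge q\,\Sigma_k^{q-1}b_k^{p-1}\ge q .
\]
So $b_k\ge\Sigma_k^q\ge k/p$, and $A\ge T^2/(2p)$.

Let $p<1$. The function $x^{p-1}$ is convex and decreasing, so Jensen's inequality gives $\Sigma_k\ge k(A/k)^{p-1}$. Hence $b_k\ge k^{2q-1}A^{1-q}$. Summing over $k$, we obtain $A^q\ge T^{2q}/(2q)\ge(T^2/3)^q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{growth}]
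Let the iterations be $i,\dots,i+T-1$. Put $p=1/(4\omega^2-1)>0$ and $P=\max\{1,p\}$. The choice of $\sigma$ gives $7P\sigma\le\epsilon/8$. For these iterations define
\[
\psi_k=\frac{\epsilon S_k}{2\|d_k\|}<1,\qquad Z_k=a_k^p\,\psi_k .
\]
Since $S_i\ge1$ and $\|d_i\|\le2a_i$, we have $Z_i\ge\frac\epsilon4a_i^{p-1}$.

Let $i<k\le i+T-1$. As $k-1$ is not a test iteration, $\beta_k$ is given by \eqref{src}. The recursion for $S_k$ then reads
\[
\psi_k=\lambda_k\psi_{k-1}+\frac{\epsilon}{2\|d_k\|}.
\]
Lemma \ref{basic} gives $h_k\ge a_{k-1}-7\sigma>0$. Raise the inequality of Lemma \ref{reflect} to the power $p$, and use $(1-x)^p\ge1-Px$ on $[0,1]$. This gives
\[
\lambda_ka_k^p\ge h_k^p\ge a_{k-1}^p-7P\sigma a_{k-1}^{p-1}\ge a_{k-1}^p-\frac\epsilon8a_{k-1}^{p-1}.
\]
Using $\psi_{k-1}<1$ and $\|d_k\|\le2a_k$, we obtain
\[
Z_k\ge Z_{k-1}-\frac\epsilon8a_{k-1}^{p-1}+\frac\epsilon4a_k^{p-1}.
\]
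Summation yields
\[
a_k^p\ge Z_k\ge\frac\epsilon8\sum_{j=i}^ka_j^{p-1},\qquad i\le k\le i+T-1 .
\]
Lemma \ref{seq} applies to the numbers $8a_k/\epsilon$ and shows that $\sum a_k\ge\epsilon T^2/(24P)\ge2\sigma T^2$. The claim follows from $t_k\ge a_k/L$.
\end{proof}

The next lemma tells us when a test succeeds.

\begin{lemma}\label{average}
Let (H1) and (H3) hold, and fix $k$. There are weights $\pi_0,\dots,\pi_k\ge0$ with sum $1$ such that
\begin{equation}\label{weights}
z_k=\sum_j\pi_jx_j,\qquad -\frac{d_k}{S_k}=\sum_j\pi_jg_j,\qquad
\sum_{j<l}\pi_j\le\exp\Big(-\sum_{i=l}^k\frac1{S_i}\Big)\quad(1\le l\le k).
\end{equation}
If $\sum_j\pi_j\|x_j-w\|^2\le5B^2$ for some point $w$, then $\|g(z_k)\|\le\|d_k\|/S_k+5\sigma$.
\end{lemma}

\begin{proof}
Since $\beta_kS_{k-1}/S_k=1-1/S_k$, we have
\[
z_k=\Big(1-\frac1{S_k}\Big)z_{k-1}+\frac{x_k}{S_k},\qquad
-\frac{d_k}{S_k}=\Big(1-\frac1{S_k}\Big)\Big(-\frac{d_{k-1}}{S_{k-1}}\Big)+\frac{g_k}{S_k}.
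\]
Take $\pi_j=S_j^{-1}\prod_{i=j+1}^k(1-1/S_i)$. These weights sum to $1$, and $\sum_{j<l}\pi_j=\prod_{i=l}^k(1-1/S_i)$. This proves \eqref{weights}.

Cutting a segment into pieces of length at most $B$, we see from (H3) that
\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le\frac\sigma B\Big(1+\frac{\|x-y\|}B\Big)\qquad\text{for all }x,y\in C.
\]
With $r_j=\|x_j-z_k\|$, it follows that
\[
\|g_j-g(z_k)-\nabla^2f(z_k)(x_j-z_k)\|\le\sigma\Big(\frac{r_j}B+\frac{r_j^2}{2B^2}\Big).
\]
The mean minimizes the mean squared distance, so $\sum\pi_jr_j^2\le5B^2$ and $\sum\pi_jr_j\le\sqrt5B$. When we average with the weights $\pi_j$, the Hessian term vanishes. Thus $\|d_k/S_k+g(z_k)\|\le(\sqrt5+\frac52)\sigma\le5\sigma$.
\end{proof}

To prove the main theorem, we choose a time from which the path looks short on every scale, as in Riesz's rising sun lemma. A test must occur shortly before that time, and we show that it succeeds.

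\begin{proof}[Proof of Theorem \ref{upper}]
Suppose that the iterations $0,\dots,K-1$ are complete and that $K$ exceeds both terms in \eqref{bound}. Put $\tau=2\Delta/(\sigma K)$. The two assumed inequalities say that
\begin{equation}\label{contra}
L\tau/\sigma<K/2,\qquad L\tau^2/\sigma<B .
\end{equation}

\emph{Step 1: the choice of time.} Let $\ell_j=\sum_{i<j}t_i$, and let $N$ maximize $\tau j-\ell_j$ over $0\le j\le K$. Then
\begin{equation}\label{sun}
\sum_{i=j}^{N-1}t_i\le\tau(N-j),\qquad 0\le j\le N .
\end{equation}
By \eqref{length}, $\tau N\ge\tau K-\ell_K\ge\tau K/2$, so $N\ge K/2$. In particular $N\ge1$, and $\tau\ge t_{N-1}\ge56\sigma/L$. Put $m=\lfloor L\tau/\sigma\rfloor\ge56$. With \eqref{contra} we have
\begin{equation}\label{mprop}
L\tau/\sigma<2m,\qquad m\le N,\qquad m\tau\le B .
\end{equation}

\emph{Step 2: a test occurs.} By \eqref{sun} and \eqref{mprop}, the steps $N-m,\dots,N-1$ have total length at most $m\tau$. This is at most $B$ and less than $2\sigma m^2/L$. By Lemma \ref{growth}, one of these iterations is a test iteration. Call it $k$, and let $\pi_j$ be its weights from Lemma \ref{average}.

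\emph{Step 3: old points have little weight.} Let $r\ge2$ be an integer with $N-rm\ge1$. The set $I=\{N-rm,\dots,N-m-1\}$ has $(r-1)m$ elements, all less than $k$. By Lemma \ref{basic}(b), \eqref{sun} and \eqref{mprop},
\[
\sum_{i\in I}S_i\le\frac{L\tau rm}{18\sigma}\le\frac{rm^2}9 .
\]
The Cauchy-Schwarz inequality gives $\sum_{i\in I}1/S_i\ge9(r-1)^2/r\ge2r$. So, by \eqref{weights},
\[
\sum_{j<N-rm}\pi_j\le e^{-2r}.
\]
This also holds when $N-rm<1$, since the sum is then empty.

\emph{Step 4: the test succeeds.} If $N-rm\le j\le N$, then $\|x_j-x_N\|\le rm\tau\le rB$. Therefore
\[
\sum_j\pi_j\|x_j-x_N\|^2\le B^2\Big(4+\sum_{r\ge2}(r+1)^2e^{-2r}\Big)\le5B^2 .
\]
Lemma \ref{average} gives $\|g(z_k)\|\le\epsilon/2+5\sigma<\epsilon$. The algorithm thus stops at iteration $k\le K-1$, which is a contradiction.

This proves \eqref{bound}. Each iteration evaluates at most the two gradients $g_k$ and $g(z_k)$.
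\end{proof}

\section{Appendix B}

\subsection{Cost of the line search}
\begin{proof}[Proof of Lemma \ref{cost}]
With $\phi(r)=f(x_k+ru_k)$, we have
\[
\chi(t)=\int_0^1\phi'(rt)\,dr=-a_k+\frac t2\kappa(t),\qquad \kappa(t)=2\int_0^1(1-r)\phi''(rt)\,dr .
\]
So $\chi$ is $L/2$-Lipschitz, and $\kappa$ varies by at most $\sigma/B$ on $(0,B]$.

Suppose that $t_{k-1}\le B$, so that $t'\le B$. If $\kappa(t')>0$ and $t''\le B$, then
\[
|\chi(t'')+2\sigma|=\frac{t''}2|\kappa(t'')-\kappa(t')|\le\frac\sigma2,
\]
and S1 succeeds with two function values. Otherwise $\kappa(t')<2(a_k-2\sigma)/B$. For $t\le B/2$ we then have $\chi(t)\le-a_k+(2a_k-3\sigma)/4<-3\sigma$, and so $t_k>B/2$. Thus S2 is reached only if $t_{k-1}>B$ or $t_k>B/2$. By \eqref{length}, this happens for at most $3\Delta/(\sigma B)$ indices $k\ge1$.

A length $t$ is doubled only if $\chi(t)<-3\sigma$, which forces $t<\Delta/(3\sigma)$. Hence S2 ends with $t\le\max\{t_{k-1},\Delta/\sigma\}$. Every interval kept in S3 is longer than $4\sigma/L$, because $\chi$ is $L/2$-Lipschitz. These two facts give the bound for $k=0$. For $k\ge1$ we have $56\sigma/L\le t_{k-1}\le\Delta/\sigma$, so S2 and S3 each use at most $\log_2(L\Delta/\sigma^2)$ values.
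\end{proof}

\subsection{The two-dimensional valley}
\begin{proof}[Proof of Theorem \ref{lower}]
Take $f$ and $x_0$ from \eqref{valley}. We have $v'=-s$ on $(-\infty,Y]$ and $v'=0$ on $[3Y,\infty)$, and $\inf v=-2sY=-\Delta/2$. Also $0\le v''\le s/Y\le L$, and $v''$ has Lipschitz constant $s/Y^2=128\epsilon^3/\Delta^2\le M$. Finally, $f_0=32\epsilon^2/L\le\Delta/2$. So $f$ has the stated properties.

Write $x_k=(\xi_k,y_k)$. On the half-plane $y\le Y$ the gradient is $(L\xi,-s)$, and its norm exceeds $\epsilon$. It is therefore enough to bound the first index $K$ with $y_K>Y$. For $k<K$, put
\[
\Gamma_k=L|\xi_k|,\qquad \varphi_k=\arctan(s/\Gamma_k).
\]
For $k\ge1$, put $\omega_k=\beta_k\|d_{k-1}\|/\|g_k\|\in[0,\omega]$.

\emph{Step 1: the angle map.} For $0\le w\le1/2$ and $0\le\theta\le\pi/2$, define
\[
F_w(\theta)=-\arg(1-we^{\mathrm i\theta})=\arctan\frac{w\sin\theta}{1-w\cos\theta}\in\Big[0,\frac\pi6\Big].
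\]
This is non-decreasing in $w$. Its derivative in $\theta$ is the real part of $we^{\mathrm i\theta}/(1-we^{\mathrm i\theta})$, so $|F_w'|\le2w\le1$. On $[0,\pi/4]$ we also have
\[
F_{1/2}'(\theta)=\frac{2\cos\theta-1}{5-4\cos\theta}\le2\cos\theta-1\le1-\frac34\theta^2 .
\]
Consequently,
\begin{equation}\label{Fbound}
F_\omega(\theta)\le\theta\min\{2\omega,\ 1-\theta^2/4\},\qquad 0\le\theta\le\pi/4 .
\end{equation}

\emph{Step 2: the iterates bounce.} We claim that, for all $k<K$,
\begin{equation}\label{inv}
\Gamma_k\ge4s,\qquad u_k=(-\operatorname{sign}(\xi_k)\cos\theta_k,\ \sin\theta_k)\quad\text{with}\quad\varphi_k\le\theta_k\le\pi/4 .
\end{equation}
Note that $\Gamma_k\ge4s$ implies $\varphi_k<\pi/12$. The claim holds for $k=0$, with $\Gamma_0=4s$ and $\theta_0=\varphi_0$.

Assume it for some $k\le K-2$. By symmetry, let $\xi_k<0$. Put $\sigma_k=(f_k-f_{k+1})/t_k$, so that $0<\sigma_k\le3\sigma\le s/6$. Both ends of the step lie in $y\le Y$, and hence $-\sigma_k=\frac12(L\xi_{k+1}-\Gamma_k)\cos\theta_k-s\sin\theta_k$. That is,
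\[
L\xi_{k+1}=\Gamma_k+\frac{2(s\sin\theta_k-\sigma_k)}{\cos\theta_k}.
\]
If $\Gamma_k\le5s$, then $\sin\theta_k\ge1/\sqrt{26}>1/6$, and the last term is positive. If $\Gamma_k>5s$, the last term is at least $-\sqrt2s/3$. In both cases
\begin{equation}\label{gam}
\xi_{k+1}>0,\qquad 4s\le\Gamma_{k+1}\le\Gamma_k+2s .
\end{equation}
Identify $\R^2$ with $\mathbb C$. Then $u_k=e^{\mathrm i\theta_k}$ and $g_{k+1}=\|g_{k+1}\|e^{-\mathrm i\varphi_{k+1}}$, so
\[
d_{k+1}=-\|g_{k+1}\|\,e^{-\mathrm i\varphi_{k+1}}\big(1-\omega_{k+1}e^{\mathrm i(\theta_k+\varphi_{k+1})}\big).
\]
Thus $u_{k+1}$ has the form in \eqref{inv}, with
\begin{equation}\label{theta}
\theta_{k+1}=\varphi_{k+1}+F_{\omega_{k+1}}(\theta_k+\varphi_{k+1})\in[\varphi_{k+1},\pi/4].
\end{equation}
This proves the claim.

\emph{Step 3: progress in one step.} Put $Q_k=\Gamma_k\theta_k$. Since $\Gamma_k\varphi_k\le s$, we have $Q_0\le s$. By \eqref{theta} and Step 1, $\theta_{k+1}\le F_\omega(\theta_k)+2\varphi_{k+1}$. With \eqref{gam} and \eqref{Fbound}, this gives
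\begin{equation}\label{Q}
Q_{k+1}\le(\Gamma_k+2s)F_\omega(\theta_k)+2s\le Q_k\min\{2\omega,\ 1-\theta_k^2/4\}+4s,\qquad k\le K-2 .
\end{equation}
For $k<K$, convexity of $v$ and $\cos^2\theta_k\ge1/2$ give $f_k\ge f_{k+1}\ge f_k-\|g_k\|t_k+Lt_k^2/4$. Hence
\begin{equation}\label{prog}
t_k\le\frac{4\|g_k\|}L\le\frac{5\Gamma_k}L,\qquad y_{k+1}-y_k=t_k\sin\theta_k\le\frac{5Q_k}L .
\end{equation}

\emph{Step 4: the first bound.} If $\omega<1/2$, then \eqref{Q} gives $Q_k\le4s/(1-2\omega)$ for all $k<K$. Therefore
\begin{equation}\label{first}
Y<y_K\le\frac{20sK}{(1-2\omega)L}.
\end{equation}

\emph{Step 5: the second bound.} Let $\omega\le1/2$. In this step all sums are over $0\le k\le K-2$. Summing \eqref{Q} gives
\[
Q_{K-1}+\frac14\sum Q_k\theta_k^2\le4sK .
\]
By \eqref{prog}, it follows that $y_K-y_{K-1}\le20sK/L$ and $\sum t_k\sin^3\theta_k\le80sK/L$. Since $\Gamma_{K-1}\ge\Gamma_0$, we also have $\sigma\sum t_k\le f_0-f_{K-1}\le sy_{K-1}$. H\"older's inequality now gives
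\[
y_{K-1}^3=\Big(\sum t_k\sin\theta_k\Big)^3\le\Big(\sum t_k\Big)^2\sum t_k\sin^3\theta_k\le\frac{s^2y_{K-1}^2}{\sigma^2}\cdot\frac{80sK}L .
\]
As $s\ge\sigma$, we conclude that
\begin{equation}\label{second}
Y<y_K\le\frac{100s^3K}{\sigma^2L}.
\end{equation}
Substituting $s=2\epsilon$ and $LY/s=L\Delta/(16\epsilon^2)$ in \eqref{first} and \eqref{second} proves the theorem.
\end{proof}

\subsection{Polyak-{\L}ojasiewicz problems}
\begin{proof}[Proof of Corollary \ref{linear}]
Run $j$ starts at a point whose gradient has norm at most $2\epsilon_j$. By \eqref{pl}, its initial gap is at most $2\epsilon_j^2/\mu$. Theorem \ref{upper} bounds the number of steps in this run by
\[
\sqrt{\frac L\mu}\left[\frac{2\sqrt2}{c_\omega}+\frac4{c_\omega^{7/4}}\Big(\frac{M\epsilon_j}{\mu^2}\Big)^{1/4}\right].
\]
When $M=0$, this follows by letting $B\to\infty$ in \eqref{bound}. We sum over $1\le j\le\lceil\log_2(\|g_0\|/\epsilon)\rceil$. The second terms form a geometric series, and the result follows.
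\end{proof}

\end{document}
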